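\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\op}[1]{\| #1 \|_{\mathrm{op}}}

\title[A square-root barrier for i.i.d.\ reservoirs]{A square-root barrier for the separation quality of linear reservoirs with i.i.d.\ connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quality with which a random linear reservoir of dimension $N$ separates time series of length $T$ is measured by its dominance ratio $r_{T,N}$. The inverse $1/r_{T,N}$ counts the input directions that are effectively separated. For i.i.d.\ Gaussian weights of variance $1/N$ and fixed $T$, Boutaib showed that this count tends to its maximum $T+1$ as $N\to\infty$. We determine how far this can be pushed by changing the horizon, the scaling and the distribution of the weights.

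For every i.i.d.\ weight law that is symmetric about zero, possibly depending on $N$ and $T$, we prove that $1/r_{T,N}\leq C(\sqrt N+\log T)$ with an absolute constant $C$. Both terms are necessary. Beyond $T=\sqrt N$ the number of separated directions in fact falls: it is at most $C(1+N/T)\log(2T)$.

Finally, we settle the question of collapse in fixed dimension. For Gaussian weights of variance $\sigma^2$, we show that $1-r_{T,N}\simeq 1/(2\sigma^2T)$. Finite dimension alone is not the cause: in every dimension there is a bounded weight law for which $r_{T,N}\to0$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Linear reservoirs and the dominance ratio}
A linear reservoir with connectivity matrix $W\in\Rbb^{N\times N}$ encodes a time series $(x_t)_{0\leq t\leq T}$ as the state $\sum_{l=0}^T x_{T-l}W^lu$, where $u=(1,\ldots,1)^\top$. The matrix $W$ is drawn at random and never trained, so a readout can only use those differences between inputs that this encoding retains. Boutaib \cite{Bou} proposed to study them through the \emph{generalised matrix of moments}
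\[
B_{T,N}=(B(l_1,l_2))_{0\leq l_1,l_2\leq T},\qquad B(l_1,l_2)=\Ebb\langle W^{l_1}u,W^{l_2}u\rangle,
\]
whose quadratic form gives the expected squared distance between two states. He measures the quality of separation by the \emph{dominance ratio}
\[
r_{T,N}=\frac{\lmax(B_{T,N})}{\tr(B_{T,N})}.
\]
Thus $1/r_{T,N}$ is the effective rank of $B_{T,N}$. It equals $T+1$ when all input directions are separated equally well, and is close to $1$ when a single direction carries nearly all the separation.

\subsection{Earlier results and their limitations}
For i.i.d.\ centred Gaussian entries of variance $1/N$, it is proved in \cite{Bou} that $1/r_{T,N}\to T+1$ when $T$ is fixed and $N\to\infty$. The same paper gives lower bounds on $r_{T,N}$ for Gaussian entries. At this variance, they improve on the trivial bound only once $T$ is at least of order $N^4$. Two problems are left open there: the simultaneous limit in $N$ and $T$, and whether $r_{T,N}\to1$ as $T\to\infty$. The latter is conjectured on the grounds that the state space has finite dimension.

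The closest later work concerns signal propagation with complex Gaussian weights. Bar et al.\ \cite{BSAKG} found an instability at times of order $\sqrt N$. Seleznova \cite{Sel} computed $\Ebb\|W^l\|_F^2$ exactly, showed that $\sqrt N$ is the critical time scale, and deduced lower bounds on this energy for real Gaussian weights. Its fluctuations are analysed in \cite{SD}. The scale $\sqrt N$ is therefore known for that model, whose matrix of moments is diagonal. For more general entries, moment bounds on matrix powers have been used to locate the spectral radius \cite{BCCT,BBK,Han1}, and its large deviations are studied for sub-Gaussian laws in \cite{Han2}. The poor conditioning of the Krylov matrices of random reservoirs is discussed in \cite{BGO}.

These results leave open whether the scale $\sqrt N$ can be beaten by a better law, such as a sparse, bounded or heavy-tailed one tuned to $N$ and $T$. At long horizons $B_{T,N}$ is governed by rare events whose nature depends on the law. Moreover, its diagonal no longer determines the order of $r_{T,N}$.

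\subsection{Contributions and organisation of the paper}
We call a law \emph{even} if it is invariant under $x\mapsto-x$. This covers the centred Gaussian, uniform and sign distributions and their sparse versions. Our main result (Theorem~\ref{thm:main}) is that i.i.d.\ entries with any even law having a finite moment of order $2T$ satisfy
\[
\frac1{r_{T,N}}\leq C\min\left\{T,\ \sqrt N+\log T,\ \Big(1+\frac NT\Big)\log(2T)\right\},
\]
where $C$ is absolute. The moment assumption is the one needed for $B_{T,N}$ to exist. The bound is attained up to a constant when $T\leq\sqrt N$ and when $T\geq(2N)^{16}$, and up to a factor $C\log T$ in between. In particular,
\begin{equation}\label{eq:sharp}
\max_{T'\leq T}\ \sup_{\text{even laws}}\ \frac1{r_{T',N}}\ \asymp\ \min\{T,\ \sqrt N+\log T\}\qquad\text{for all }N,T\geq1.
\end{equation}
Balanced separation of a long time series thus requires of order $T^2$ neurons, whichever even law and scaling are used.

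\textbf{Section~\ref{sec:notations}} fixes the notation and the expansion of $B_{T,N}$ into walks. \textbf{Section~\ref{sec:bounds}} proves the main result. Its starting point is that the single number $\lmax(B_{T,N})$ already forces sub-Gaussian moment bounds on the weights. We then treat long, intermediate and critical horizons in turn. \textbf{Section~\ref{sec:examples}} contains the matching examples (Theorems~\ref{thm:gauss} and~\ref{thm:log}). It also proves the conjectured Gaussian collapse with its exact rate (Theorem~\ref{thm:collapse}), and shows that collapse fails for another i.i.d.\ law. \textbf{Section~\ref{sec:open}} lists what remains open.

\section{Notations and general remarks}\label{sec:notations}
We write $[N]=\{1,\ldots,N\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Cb$, and $a\simeq b$ if $a/b\to1$. For an $N\times N$ matrix $A$, we denote by $\rho(A)$ its spectral radius and by $s_1(A)\geq s_2(A)\geq\cdots$ its singular values, with $s_i(A)=0$ for $i>N$. The subscript $F$ refers to the Frobenius inner product. We set $(-1)!!=0^0=1$ and
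\[
\lmax=\lmax(B_{T,N}),\qquad d(l)=\min(l,T-l).
\]

The entries of $W$ are independent copies of a variable $X$ with even law and $\Ebb X^{2T}<\infty$. A \emph{walk} of length $l$ is a sequence $w=(w_0,\ldots,w_l)$ in $[N]$. Its edges are the ordered pairs $(w_{i-1},w_i)$, and loops are allowed.

\begin{definition}
An \emph{even pair} $\omega=(w,w')$ consists of two walks with the same starting vertex that together cross each edge $e$ an even number $2n_e$ of times. The set of even pairs with lengths $l_1,l_2$ is denoted by $\Omega_{l_1,l_2}$.
\end{definition}

Comparing the parities of in-degrees and out-degrees shows that the two walks also end at the same vertex. Since the odd moments of $X$ vanish,
\begin{equation}\label{eq:expansion}
B(l_1,l_2)=\sum_{\omega\in\Omega_{l_1,l_2}}\prod_e\Ebb X^{2n_e}=\Ebb\langle W^{l_1},W^{l_2}\rangle_F .
\end{equation}
In particular, $B(l_1,l_2)\geq0$, with equality if $l_1+l_2$ is odd. The same expansion shows that another fixed non-zero vector $u$ only multiplies $B_{T,N}$ by $\|u\|_2^2/N$. All our results on $r_{T,N}$ therefore hold for every such $u$.

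In Section~\ref{sec:bounds} we rescale the weights. Let $R=\lmax^{1/(2T)}$, so that $R\geq1$ because $B(0,0)=N$. Put
\[
Y=\frac XR,\quad V=\frac WR,\quad M_n=\Ebb Y^{2n},\quad v=NM_1,\quad b(l_1,l_2)=\frac{B(l_1,l_2)}{R^{l_1+l_2}}.
\]
The \emph{weight} of an even pair is $\prod_eM_{n_e}$, so $b(l_1,l_2)$ is the total weight of $\Omega_{l_1,l_2}$. Note that $M_nM_{n'}\leq M_{n+n'}$ and that
\begin{equation}\label{eq:norm}
b(T,T)\leq1,\qquad B(l,l)\leq\lmax\min(1,b(l,l))\quad(0\leq l\leq T).
\end{equation}
We call any variable $Y$ with even law \emph{normalised} if the associated quantity $b(T,T)$ is at most $1$. In that case $\Ebb\rho(V)^{2T}\leq1$. The pairs with $w=w'$ also give $Nv^T\leq1$, hence $v\leq1$.

\section{Lower bounds on the dominance ratio}\label{sec:bounds}

\subsection{Generalities}
The effective rank is small when the diagonal entries of $B_{T,N}$ are controlled by their neighbours on the same antidiagonal.

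\begin{lemma}\label{lem:sum}
Let $D\geq1$ be an integer, let $0<\kappa\leq1$, and let $g$ be positive and non-increasing. Suppose that
\[
b(l,l)\leq g(d(l))\,b(l-m,l+m)+1/T
\]
whenever $d(l)\geq D$ and $0\leq m\leq\kappa d(l)$. Then
\[
\frac1{r_{T,N}}\leq2D+2+\frac6\kappa\sum_{i\geq0:\ 2^iD\leq T}g(2^iD).
\]
\end{lemma}
\begin{proof}
For $d=2^iD$, let $I=\{l:d\leq d(l)<2d\}$ and $J=\{l:0\leq d(l)<3d\}$, so that $|J|\leq6d$. Multiply the hypothesis by $R^{2l}\leq\lmax$ and sum over $l\in I$ and $0\leq m\leq\kappa d$. This gives
\[
\kappa d\sum_{l\in I}\Big(B(l,l)-\frac{\lmax}T\Big)\leq g(d)\sum_{l_1,l_2\in J}B(l_1,l_2)\leq6d\,g(d)\lmax .
\]
Divide by $\kappa d$ and sum over $i$. The at most $2D$ remaining diagonal entries are each at most $\lmax$.
\end{proof}

The next lemma replaces a tail assumption on the weights. It uses the device, familiar from upper-tail problems, of planting a small block of large entries.

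\begin{lemma}\label{lem:moments}
Let $Y$ be normalised and $Y'=Y\one_{\{|Y|>1.05/N\}}$. Then
\begin{equation}\label{eq:subg}
\Ebb|Y'|^p\leq(Cp/T)^{p/2}\qquad(1\leq p\leq2T).
\end{equation}
If $\sqrt N\leq T\leq N^2$, then also
\begin{equation}\label{eq:Mn}
M_n\leq\max\{(TM_1)^{7/8},N^{-2}\}\,(Cn/T)^n\qquad(1\leq n\leq T).
\end{equation}
\end{lemma}
\begin{proof}
Let $V_s$ be the upper left $s\times s$ block of $V$. Keeping only the even pairs inside $[s]$, we get, for $t>0$,
\[
1\geq b(T,T)\geq\Ebb\|(V_s)^T\|_F^2\geq\Pbb(Y\geq t)^{s^2}(st)^{2T}.
\]
The first two inequalities with $s=1$ give $M_T\leq1$. For $1.05/N\leq t\leq2$, take $s=\lceil1.05/t\rceil\leq\min(N,3.05/t)$ to obtain $\Pbb(|Y|\geq t)\leq2e^{-Tt^2/100}$. The same tail bound then holds for $Y'$ for all $0<t\leq2$. Integrating it bounds the contribution of $\{|Y|\leq2\}$ to \eqref{eq:subg}. The rest contributes at most $2^{p-2T}M_T\leq(4p/T)^{p/2}$, because $(T/p)^{p/2}\leq e^{T/2}$.

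If $T\leq N^2$, then \eqref{eq:subg} also holds for $Y$. When $p=16n-14\leq2T$, H\"older's inequality gives
\[
M_n\leq M_1^{7/8}(\Ebb|Y|^p)^{1/8}\leq(TM_1)^{7/8}(Cn/T)^n .
\]
Otherwise $n>T/8$, and we combine $M_n\leq(Cn/T)^n$ with $N^2\leq T^4\leq C^n$.
\end{proof}

\subsection{The case of long time series}
When $W$ is a symmetric matrix, $B_{T,N}$ is a Hankel matrix \cite{Bou}. We show that i.i.d.\ reservoirs approximately share this structure once $T$ exceeds a constant multiple of $N$. We first need to control the powers of a non-normal matrix. The proof uses the classical method of perturbation determinants (see, e.g., \cite{DHHK}). Write $h_k(A)=(\sum_{i\leq k}s_i(A)^2)^{1/2}$, which is a norm.

\begin{lemma}\label{lem:powers}
For each $k\geq1$ there is $C_k$ such that, for every square matrix $A$, every $T\geq2$ and $0\leq l\leq T$,
\[
\op{A^l}\leq T^{C_k}\max\{\rho(A),\,2h_k(A)/\sqrt k\}^l .
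\]
\end{lemma}
\begin{proof}
By homogeneity, assume $h_k(A)=\sqrt k/4$. Then $A=A_0+A_1$ with $\op{A_0}\leq1/4$, $\op{A_1}\leq\sqrt k/4$ and $A_1$ of rank at most $k$. For complex $|z|\leq3$, set
\[
Q(z)=z(I-zA_0)^{-1}A_1,\qquad f(z)=\det(I-Q(z)),
\]
so that $I-zA=(I-zA_0)(I-Q(z))$. At most $k$ singular values of $I-Q(z)$ exceed $1$, and none exceeds $1+3\sqrt k$. With $H=(1+3\sqrt k)^k$, it follows that
\[
|f(z)|\leq H,\qquad \op{(I-zA)^{-1}}\leq4H/|f(z)|.
\]
Let $z_1,\ldots,z_n$ be the zeros of $f$ in $|z|\leq5/2$. They are reciprocals of eigenvalues of $A$, and $(6/5)^n\leq H$ by Jensen's formula. The function $f_0(z)=f(z)/\prod_i(1-z/z_i)$ satisfies $f_0(0)=1$, is bounded by $5^nH$ on $|z|\leq3$, and has no zero in $|z|\leq5/2$. Harnack's inequality for $\log(5^nH/|f_0|)$ gives $|f_0|\geq c_k>0$ on $|z|\leq2$.

On the circle $|z|=(1-1/T)/\max(\rho(A),1/2)$ we have $|1-z/z_i|\geq1/T$, hence $|f|\geq c_kT^{-n}$. Cauchy's estimate on this circle for $(I-zA)^{-1}=\sum_lz^lA^l$ concludes, since $(1-1/T)^{-l}\leq4$.
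\end{proof}

\begin{proposition}\label{prop:long}
There is an absolute constant $C_0\geq2$ such that $1/r_{T,N}\leq C\log T$ in each of the following cases:
\begin{enumerate}
\item $T\geq C_0N$;
\item $N\geq C_0$, $\sqrt N\leq T\leq N^2$ and $M_1\leq N^{-5}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Step 1: a decomposition.} We claim that $V=V^0+V'$, where $\|V^0\|_F\leq1.05$ and
\begin{equation}\label{eq:kyfan}
\|h_k(V')\|_{L^p}\leq K\sqrt{p/T}
\end{equation}
for all $k$ and all even $p\leq2T$, provided in case (1) that $p\geq kN$. Here $K\geq1$ is absolute and does not depend on $k$.

In case (1), let $V'$ keep the entries of modulus larger than $1.05/N$. By \eqref{eq:subg}, the moments of $Y'$ up to order $2T$ are dominated by those of a centred Gaussian variable of variance $C/T$. Expanding the $p$-th power, we get $\|\langle V',U\rangle_F\|_{L^p}\leq C\sqrt{p/T}$ whenever $\|U\|_F\leq1$. Now $h_k(V')$ is the maximum of $\langle V',PQ^\top\rangle_F$ over $P,Q\in\Rbb^{N\times k}$ with $\op P\leq1$ and $\|Q\|_F\leq1$. Each of these two unit balls has a $1/4$-net, in its own norm, with at most $9^{kN}$ points. Restricting to the nets loses at most a factor $2$. Hence $\|h_k(V')\|_{L^p}\leq2\cdot81^{kN/p}C\sqrt{p/T}$.

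In case (2), let $V'=V$. By \eqref{eq:Mn}, $M_n/n!\leq N^{-2}(C/T)^n$. Thus, for $q\leq T$, the quantity $\Ebb\|V\|_F^{2q}/q!$ is at most the coefficient of $z^q$ in
\[
\Big(1+N^{-2}\sum_{n\geq1}(Cz/T)^n\Big)^{N^2}.
\]
Evaluating at $z=T/(2C)$ bounds this coefficient by $e(2C/T)^q$. Since $h_k\leq\|\cdot\|_F$, the claim follows.

\smallskip\noindent\textbf{Step 2: the exceptional event.} By \eqref{eq:kyfan}, we can fix an absolute $k$ so large that $2h_k(V)/\sqrt k$ has $L^{2T}$ norm at most $1/2$ as soon as $C_0\geq k$. Let $\Bcal=\{\op{V'}>0.01\}$, and let $p$ be the largest even integer below $T/(300K)^2$. For $C_0$ large, \eqref{eq:kyfan} applies to this $p$ and gives $\Pbb(\Bcal)\leq3^{-p}\leq e^{-cT}$. Recall that $\Ebb\rho(V)^{2T}\leq1$ and $N\leq T^2$. Lemma~\ref{lem:powers} and H\"older's inequality then yield
\begin{equation}\label{eq:bad}
\Ebb\big[\|V^l\|_F^2\one_\Bcal\big]\leq T^C\big(\Pbb(\Bcal)^{1-l/T}+4^{-l}\big)\leq T^Ce^{-cd(l)}.
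\end{equation}

\smallskip\noindent\textbf{Step 3: the Hankel structure.} Outside $\Bcal$ we have $s_1(V)\leq1.06$ and
\[
s_1(V)s_2(V)\leq\tfrac12h_2(V)^2\leq\tfrac12(1.05+0.01\sqrt2)^2\leq0.57 .
\]
Let $0\leq m\leq d(l)/2$, $A=V^{l-m}$ and $S=(V^m)^\top-V^m$. Then
\[
\|V^l\|_F^2-\langle V^{l-m},V^{l+m}\rangle_F=\tr(A^\top SAV^m).
\]
The antisymmetric matrix $S$ has zero diagonal in every orthonormal basis. The singular value decomposition of $A$ therefore gives $\|A^\top SA\|_F\leq s_1(A)s_2(A)\|S\|_F$. As $s_1s_2$ is submultiplicative, outside $\Bcal$ the above trace has modulus at most
\[
2N\,0.57^{\,l-m}\,1.06^{\,2m}\leq2N\,0.65^{\,l/2}.
\]
On $\Bcal$ we use \eqref{eq:bad}, the Cauchy--Schwarz inequality and $d(l\pm m)\geq d(l)/2$. Altogether,
\[
|b(l,l)-b(l-m,l+m)|\leq T^Ce^{-cd(l)}.
\]
Apply Lemma~\ref{lem:sum} with $g=1$, $\kappa=1/2$ and $D=\lceil C\log T\rceil$.
\end{proof}

\subsection{The intermediate case}
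For shorter horizons we count walks. The first step replaces even pairs by single walks. It relies on the BEST theorem \cite{AB}, which is also used to bound matrix powers in \cite{Han1}. This theorem states that a connected directed multigraph with equal in-degree and out-degree $\deg(x)$ at every vertex $x$ has $\tau\prod_x(\deg(x)-1)!$ Eulerian circuits. Here parallel edges are distinguished, circuits are counted up to rotation, and $\tau$ is the number of spanning trees directed towards a fixed vertex.

For a single walk $w$, let $n_e$ be its number of crossings of $e$ and $\nu_x$ its number of visits to $x$. We define its weight as
\[
\prod_x(2\nu_x-1)!!\prod_e\mu_{n_e},\qquad\text{where }\mu_n=\frac{M_n}{(2n-1)!!}.
\]
Let $a_l$ be the total weight of the walks of length $l$.

\begin{lemma}\label{lem:best}
Fix vertices $o,o'$ and multiplicities $(n_e)$. The even pairs from $o$ to $o'$, of any lengths, that cross each $e$ exactly $2n_e$ times have the same total weight as the walks from $o$ to $o'$ that cross each $e$ exactly $n_e$ times. In particular,
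\[
\sum_{l_1+l_2=2l}b(l_1,l_2)=a_l .
\]
\end{lemma}
\begin{proof}
Let $l=\sum_en_e$. Form a multigraph $G$ from $n_e$ copies of each $e$ and a path $o'\to*\to o$ through a new vertex. If $G$ is not connected and balanced, both totals vanish. Otherwise let $n$ be the number of its vertices other than $*$. Their degrees $\nu_x$ sum to $l+1$. By the BEST theorem, the number of walks is $\tau\prod_x(\nu_x-1)!/\prod_en_e!$.

Doubling every edge of $G$ multiplies $\tau$ by $2^n$. Start each circuit of the doubled graph with a fixed copy of $*\to o$ and cut it at $*$. Each even pair then arises from $2\prod_e(2n_e)!$ circuits. So the number of even pairs is $2^{n-1}\tau\prod_x(2\nu_x-1)!/\prod_e(2n_e)!$. Since
\[
\frac{(2\nu_x-1)!}{(\nu_x-1)!}=2^{\nu_x-1}(2\nu_x-1)!!,\qquad\frac{(2n_e)!}{n_e!}=2^{n_e}(2n_e-1)!!,
\]
the ratio of the two numbers is $\prod_x(2\nu_x-1)!!/\prod_e(2n_e-1)!!$.
\end{proof}

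Until the end of Subsection~\ref{subsec:critical}, we assume that $\sqrt N\leq T\leq C_0N$ and that $N$ exceeds a sufficiently large absolute constant. In particular, $T\leq N^2$.

In the spirit of F\"uredi and Koml\'os \cite{FK}, we sort the steps of a walk into three types. A step is \emph{new} if it reaches an unvisited vertex, a \emph{jump} if it reaches a visited vertex along an unused edge, and a \emph{repetition} otherwise. An edge $(x,y)$ of the walk is \emph{unbranched} if no other edge of the walk leaves $x$ or enters $y$. Let $k$ be the number of jumps, $j$ the number of repetitions, and $q$ the number of unbranched edges with $n_e\geq2$.

A walk of length $l$ has $l-j$ distinct edges and $l+1-j-k$ distinct vertices. Hence $k,j,q$ depend only on $(n_e)$, and so are also defined for even pairs. All visited vertices, except possibly the last one, have an outgoing edge. If $x$ has $\mathrm{out}(x)$ distinct outgoing edges, it follows that
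\begin{equation}\label{eq:excess}
\sum_x(\mathrm{out}(x)-1)_+\leq k,\qquad\sum_x(\nu_x-1)_+=j+k .
\end{equation}
The first bound also holds for incoming edges. Therefore all but at most $4k$ edges are unbranched.

\begin{lemma}\label{lem:count}
Let $Y$ be normalised and $\bar v=\max(v,1/2)$. There are absolute constants $\varepsilon,C_1,K_1>0$ such that the following hold.
\begin{enumerate}
\item If $l\leq\varepsilon T$, then $a_l\leq N^C\bar v^{\,l}e^{C_1l^2/N}$.
\item If $l\leq T\leq\sqrt N\log N$, then the walks of length $l$ with $k+q\geq K_1\sqrt N$ have total weight at most $e^{-T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\max(1,N/T)^{1/8}$, so that $L^8\leq\sqrt N\leq T$ and $T/N\leq C_0L^{-8}$. We first show that the walks with given $k,j,q$ have total weight at most $N\bar v^{\,l}F$, where
\begin{equation}\label{eq:F}
F=\frac{(C_1l^2/N)^k}{k!}\Big(\frac{C_1(j+k)}T\Big)^j\,\frac{L^{\min(j,\,4k+q)}}{(j+k)^q}.
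\end{equation}
We have $\mu_1\leq\bar v/N$, and \eqref{eq:Mn} gives $\mu_n\leq(\bar v/N)L(C/T)^{n-1}$ for $n\geq2$. At most $\min(j,4k+q)$ edges have $n_e\geq2$, which accounts for the power of $L$. We distribute the rest of the weight over the steps. A step to a vertex with $\nu$ earlier visits receives the factor $(2\nu+1)C/T$ if it is a repetition, and $(2\nu+1)\bar v/N$ otherwise.

Prescribe the type of each step, and mark the $q$ repetitions that are second crossings of unbranched edges. A repetition can only follow a jump or another repetition. So there are at most $\binom lk2^{j+k}2^j$ patterns, and there are $N$ starting vertices. Given the pattern and the past, the sum of the factors over the admissible next vertices is at most:
\begin{itemize}
\item $\bar v$ for a new step;
\item $3l\bar v/N$ for a jump;
\item $(3(k+1)+2(j+k))C/T\leq5(j+k)C/T$ for a repetition, by \eqref{eq:excess};
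\item $5C/T$ for a marked repetition, since its endpoint is determined and has at most two earlier visits.
\end{itemize}
Multiplying these bounds and using $\bar v\geq1/2$ proves \eqref{eq:F}.

For (1), there are at most $N^C$ triples $(k,j,q)$, so it suffices to show $F\leq e^{C_1l^2/N}$. Take $\varepsilon$ small. If $j+k\leq\varepsilon T/L$, we bound the power of $L$ by $L^j$ and are done. Otherwise $j+k>\varepsilon T/L\geq L$, since $N$ is large, and so
\[
F\leq\frac{(C_1l^2/N)^k}{k!}(C_1\varepsilon)^jL^{4k}.
\]
If $k\leq j/L$, then $L^{4k}\leq e^{4j}$ and we are done again. If $k>j/L$, then $k\geq(j+k)/(2L)\geq\varepsilon T/(2L^2)$. As $l^2/N\leq C_0\varepsilon^2TL^{-8}$ and $k!\geq(k/e)^k$, we get $F\leq(2eC_0C_1\varepsilon)^k\leq1$.

For (2), take $K_1\geq1$. Then $j+k\geq q+k\geq\sqrt N\geq L^8$, while $j+k\leq T$ and $l^2/N\leq TL^{-8}$. Hence $F\leq C^TL^{-4(k+q)}$. Since $L^4\geq N^{1/5}$ and $T\leq\sqrt N\log N$, this is at most $C^Te^{-K_1T/5}$. Sum over the triples and choose $K_1$ large.
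\end{proof}

Part (1) only concerns an initial portion of the horizon. We extend it using the log-convexity of the moments of the spectral radius.

\begin{lemma}\label{lem:decay}
Let $Y$ be normalised, with $M_1\geq N^{-6}$, and let $0\leq l\leq T$.
\begin{enumerate}
\item If $v\leq1/2$, then $b(l,l)\leq N^Ce^{-cd(l)}$.
\item If $T\geq\sqrt N\log N$, then $b(l,l)\leq N^Ce^{-cTd(l)/N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\Phi(l)=\Ebb\rho(V)^{2l}$ is log-convex and satisfies $\Phi(l)\leq\min(1,b(l,l))$ for $l\leq T$. As in \cite{BCCT}, an even pair from $o$ to $o'$ becomes a closed walk when the edge $(o',o)$ is appended to each of its two walks. This map is injective for given lengths. Thus, for $l_1+l_2=2l<2T$,
\begin{equation}\label{eq:close}
M_1\,b(l_1,l_2)\leq\Ebb\tr V^{2l+2}\leq N\Phi(l+1).
\end{equation}

We claim that, in case (2), $\bar v\leq e^{-c_1T/N}$ for some absolute $c_1\in(0,(\log2)/C_0]$. Let $n=\lfloor T/(100C_0)\rfloor\leq N/100$ and $k=\lfloor n^2/N\rfloor\leq n/100$. Consider the walks of length $n-1$ that visit $k$ vertices twice and all others at most once, with no two of those $2k$ visits consecutive. They repeat no edge, so each has weight $3^kM_1^{n-1}$. Their number is
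\[
\binom{n-2k+1}{2k}(2k-1)!!\,\frac{N!}{(N-n+k)!}\geq\frac{(0.96\,n)^{2k}}{2^kk!}N^{n-k}e^{-0.51n^2/N}.
\]
Using $k^k/k!\geq2^{k-1}$, we obtain
\[
a_{n-1}\geq v^{n-1}2^{k-1}e^{-0.51n^2/N}\geq\tfrac14v^{n-1}e^{n^2/(6N)}.
\]
On the other hand, $a_{n-1}\leq N^C$ by Lemma~\ref{lem:best} and \eqref{eq:close}. Since $n^2/N\geq c\log^2N$, the claim follows.

In both cases, then, $\bar v\leq e^{-\eta}$ with $\eta\geq c_1T/N$: take $\eta=\log2$ in case (1) and $\eta=c_1T/N$ in case (2). Let $l_0=\lfloor T\min(\varepsilon,1/2,c_1/(2C_1))\rfloor$. For $l\leq l_0$, Lemmas~\ref{lem:best} and~\ref{lem:count} give $b(l,l)\leq a_l\leq N^Ce^{-\eta l/2}$. For $l_0\leq l\leq T$, log-convexity gives
\[
\Phi(l)\leq\Phi(l_0)^{(T-l)/(T-l_0)}\leq N^Ce^{-c\eta(T-l)}.
\]
For $l_0\leq l<T$ we conclude by \eqref{eq:close}. The case $l=T$ is the normalisation.
\end{proof}

\subsection{The critical case}\label{subsec:critical}
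The factor $N^C$ in Lemma~\ref{lem:decay} would cost a logarithm near $T=\sqrt N$, where the effective rank is largest. We avoid this loss by using the off-diagonal entries. The tool is the exchange of the tails of two walks at their first meeting, as in \cite{KM,GV}.

\begin{proposition}\label{prop:critical}
If $\sqrt N\leq T\leq\sqrt N\log N$ and $M_1\geq N^{-5}$, then $1/r_{T,N}\leq C\sqrt N$.
\end{proposition}
\begin{proof}
Fix $l$ and write $d=d(l)$. Call an edge $(x,y)$ of an even pair \emph{free} if $x\neq y$, each of $x$ and $y$ is visited exactly twice in total, and both visits to $x$ are followed by $y$.

\smallskip\noindent\textbf{Step 1: there are many free edges.} Replace $Y$ by $0$ with probability $1/2$, independently of $Y$. This halves every $M_n$ with $n\geq1$, so it divides the weight of a pair with $E$ distinct edges by $2^E$. The new variable is normalised and falls under case (1) of Lemma~\ref{lem:decay}. Write the resulting bound as $N^Ce^{-16\kappa d}$, with $0<\kappa\leq1$ absolute. For the original variable, the pairs in $\Omega_{l,l}$ with $E\leq8\kappa d$ then have total weight at most $N^Ce^{-8\kappa d}$. By Lemmas~\ref{lem:best} and~\ref{lem:count}, those with $k+q\geq K_1\sqrt N$ have total weight at most $e^{-T}$.

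Assume $d\geq D:=\lceil K_1\sqrt N/\kappa\rceil$. These two families then weigh at most $1/T$ together. Call all other pairs in $\Omega_{l,l}$ \emph{good}. A good pair has at least $E-4k-q\geq4\kappa d$ unbranched edges with $n_e=1$. At most four of these touch the starting or the final vertex, and the others are free. So a good pair has at least $3\kappa d$ free edges, and their heads $y$ are distinct.

\smallskip\noindent\textbf{Step 2: exchanging tails.} Fix $0\leq m\leq\kappa d$. For $0\leq i\leq l-m$, match position $i$ of $w$ with position $i+m$ of $w'$. We speak of a \emph{collision} when $w_i=w'_{i+m}$. Exchanging the tails of $w$ and $w'$ after the first collision produces a pair in $\Omega_{l-m,l+m}$ of the same weight. The first collision is unchanged, so this map is injective. Hence the pairs in $\Omega_{l,l}$ with a collision weigh at most $b(l-m,l+m)$.

\smallskip\noindent\textbf{Step 3: creating a collision.} Let $\omega$ be good and without collision. Only $2m$ positions are unmatched, so at least $\kappa d$ free edges $(x,y)$ have both visits to $y$ matched. Choose one such edge. Let $z\neq y$ be the vertex matched with the first visit to $y$, reading $w$ before $w'$, and replace $y$ by $z$ at both visits. The result $\omega^*$ lies in $\Omega_{l,l}$. Its weight is at least that of $\omega$, because $M_nM_{n'}\leq M_{n+n'}$. It has one or two collisions, and each involves a modified position.

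A given $\omega^*$ comes from at most $12N$ choices of $(\omega,y)$. Indeed, one modified position is among the at most four positions in collisions. The vertex just before it is $x$, which has at most four visits in $\omega^*$. The second modified position follows one of the at most three other visits to $x$. Finally, $y$ has at most $N$ possible values.

The good pairs without collision therefore weigh at most $\frac{12N}{\kappa d}b(l-m,l+m)$. As $d\leq N$, we obtain
\[
b(l,l)\leq\frac{13N}{\kappa d}\,b(l-m,l+m)+\frac1T .
\]
Lemma~\ref{lem:sum} now gives $1/r_{T,N}\leq C(D+N/D)\leq C\sqrt N$.
\end{proof}

\subsection{The general bound}
The three regimes combine into our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $N,T\geq1$, and let $W\in\Rbb^{N\times N}$ have i.i.d.\ entries whose law is even and has a finite moment of order $2T$. Then
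\[
\frac1{r_{T,N}}\leq C\min\left\{T,\ \sqrt N+\log T,\ \Big(1+\frac NT\Big)\log(2T)\right\}.
\]
\end{theorem}
\begin{proof}
The trivial bound $1/r_{T,N}\leq T+1$ suffices when $T\leq\sqrt N$ or $T$ is bounded by an absolute constant. Proposition~\ref{prop:long} covers $T\geq C_0N$. We may thus assume that $\sqrt N\leq T\leq C_0N$ and that $N$ is large. By the same proposition, we may also assume $M_1\geq N^{-5}$.

It remains to bound $1/r_{T,N}$ by $C\min\{\sqrt N,(N/T)\log N\}$, since $\log N\leq2\log T$. For $T\leq\sqrt N\log N$, this is Proposition~\ref{prop:critical}. For larger $T$, \eqref{eq:norm} and Lemma~\ref{lem:decay} give
\[
\frac1{r_{T,N}}\leq\sum_{l=0}^T\min\big(1,N^Ce^{-cTd(l)/N}\big)\leq C\frac NT\log N.\qedhere
\]
\end{proof}

\begin{remark}
The i.i.d.\ assumption cannot be dropped. A uniformly random rotation of $\Rbb^2$ has $r_{T,2}=1/(T+1)$ for all $T$. A cyclic permutation matrix with independent random signs has independent even entries, and $r_{T,N}=1/(T+1)$ for all $T<N$.
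\end{remark}

\section{Matching examples}\label{sec:examples}

\subsection{The Gaussian case}
Slightly contracted Gaussian weights reach the square-root barrier.

\begin{theorem}\label{thm:gauss}
Let $\gamma=\max(1/T,6T/N)$, and let the entries of $W$ be i.i.d.\ centred Gaussian with variance $e^{-\gamma}/N$. Then $1/r_{T,N}\geq c\min(T,N/T)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:best} does not use the normalisation, so we may apply it to $W$ itself, with $\mu_n=(e^{-\gamma}/N)^n$. At the $i$-th step of a walk, the factors $2\nu+1$ sum to $N+2i$ over the next vertex. Hence, for $l\leq2T$,
\[
\sum_{l_1+l_2=2l}B(l_1,l_2)=Ne^{-\gamma l}\prod_{i=1}^l\Big(1+\frac{2i}N\Big)\leq Ne^{-\gamma l/2}.
\]
Appending a common last step to an even pair gives $B(l_1+1,l_2+1)\geq e^{-\gamma}B(l_1,l_2)$, as observed in \cite{Bou}. Let $J=\lfloor1/\gamma\rfloor\leq T$. For each $l_1\leq T$,
\[
\sum_{l_2=0}^TB(l_1,l_2)\leq\frac e{J+1}\sum_{i=0}^J\sum_{l_2=0}^TB(l_1+i,l_2+i)\leq\frac{eN}{J+1}\sum_{l\geq0}e^{-\gamma l/2}\leq3eN .
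\]
Thus $\lmax\leq3eN$, whereas $\tr(B_{T,N})\geq(J+1)N/e\geq N/(e\gamma)$.
\end{proof}

In fixed dimension, Gaussian reservoirs collapse as conjectured in \cite{Bou}. For a given variance, the asymptotic rate does not depend on $N$.

\begin{theorem}\label{thm:collapse}
Fix $N$, and let the entries of $W$ be i.i.d.\ centred Gaussian with variance $\sigma^2>0$. Then $1-r_{T,N}\simeq1/(2\sigma^2T)$ as $T\to\infty$.
\end{theorem}
\begin{proof}
Write $W=\|W\|_FU$, where $U$ is uniform on the Frobenius unit sphere and independent of $\|W\|_F$. With $u_l=\Ebb\|U^l\|_F^2$, we have
\[
\frac{B(l+1,l+1)}{B(l,l)}=\sigma^2(N^2+2l)\frac{u_{l+1}}{u_l}.
\]
We claim that $u_{l+1}/u_l\to1$. Clearly $u_{l+1}\leq u_l$. Also $u_l^{1/l}\to1$, because $u_l\geq\Ebb\rho(U)^{2l}$ and $\rho$ is continuous with maximum $1$ on the sphere. Exponentially small terms are therefore negligible compared with $u_l$.

On the sphere, $\op{U^2}=1$ only on the compact set $Z=\{\pm xx^\top:\|x\|_2=1\}$. So $U^l$ decays exponentially, uniformly outside any neighbourhood of $Z$. Given $\varepsilon>0$, every $U$ in a small enough neighbourhood has one eigenvalue $\lambda$ with $|\lambda|\geq1-\varepsilon$, all the others in $|z|<1/2$, and a uniformly bounded resolvent on $|z|=1/2$. There, $\|U^{l+1}-\lambda U^l\|_F=O(2^{-l})$ by Cauchy's formula. Hence $\liminf u_{l+1}/u_l\geq(1-\varepsilon)^2$, which proves the claim.

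It follows that
\[
\frac{B(T-1,T-1)}{B(T,T)}\simeq\frac1{2\sigma^2T},\qquad\sum_{l\leq T-2}\frac{B(l,l)}{B(T,T)}=O(T^{-2}).
\]
The matrix $B_{T,N}$ splits into two positive semi-definite blocks according to the parity of the index. Thus $\lmax$ lies between $B(T,T)$ and the larger of the two block traces, so $\lmax=B(T,T)(1+O(T^{-2}))$. The result follows.
\end{proof}

\subsection{A bounded case without collapse}
To obtain the term $\log T$, we make $B_{T,N}$ resemble the Hilbert matrix $(1/(i+j+1))_{i,j\geq0}$. Its diagonal is not summable, yet its operator norm is $\pi$ by Hilbert's inequality.

\begin{lemma}\label{lem:perron}
Let $0<\delta\leq N^{-3}/6$ and $W_{ij}=S_{ij}P_{ij}$, where $P_{ij}=e^{\zeta_{ij}}/N$. Assume that the $\zeta_{ij}$ are i.i.d.\ in $[-\delta,\delta]$ and that the $S_{ij}$ are independent fair signs, independent of $P$. Put $\theta_n=2^{N-N^2}\Ebb\rho(P)^n$. Then
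\[
\tr(B_{T,N})\geq c\sum_{l=0}^T\theta_{2l},\qquad\lmax\leq C\op{(\theta_{l_1+l_2})_{0\leq l_1,l_2\leq T}}+CN^4 .
\]
Moreover, $\rho(P)$ is an average of the numbers $e^{\zeta_{ij}}$ with weights in $[e^{-2\delta}N^{-2},e^{2\delta}N^{-2}]$.
\end{lemma}
\begin{proof}
The entries of $P$ are within a factor $e^{2\delta}\leq2$ of each other. The same then holds for the coordinates of its Perron vector $x$, and for the entries in any one row of $P^l$ with $l\geq1$. Normalising $\sum_jx_j=1$, we get $\rho(P)=\sum_{i,j}e^{\zeta_{ij}}x_j/N$, which is the last claim. From $P^lx=\rho(P)^lx$ we also get $(P^l)_{ij}\asymp\rho(P)^l/N$. Hence $\langle P^{l_1},P^{l_2}\rangle_F\asymp\rho(P)^{l_1+l_2}$, unless $l_1=l_2=0$, where it equals $N$.

Split the expectation in \eqref{eq:expansion} according to whether $S=\pm ss^\top$ for some $s\in\{\pm1\}^N$. This event has probability $2^{N-N^2}$. On it, $\langle W^{l_1},W^{l_2}\rangle_F=(\pm1)^{l_1+l_2}\langle P^{l_1},P^{l_2}\rangle_F$. This gives the bound on the trace, and a contribution of the stated size to $\lmax$.

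Off this event, some row of $S$ differs from both a column and its negative. The corresponding entry of $S^2$ has modulus at most $N-2$, so $\|(S/N)^2\|_F\leq1-N^{-3}$. Since $\op{W-S/N}\leq e^\delta-1$,
\[
\op{W^2}\leq e^{2\delta}-N^{-3}\leq1-N^{-3}/2,\qquad\op W\leq2 .
\]
This part of $B_{T,N}$ is therefore positive semi-definite with trace at most $CN^4$.
\end{proof}

\begin{theorem}\label{thm:log}
Let $N\geq1$.
\begin{enumerate}
\item There are a bounded even law and $c_N>0$, both depending only on $N$, such that $1/r_{T,N}\geq c_N\log T$ for all $T$. In particular, $r_{T,N}\to0$ as $T\to\infty$.
\item For each $T\geq(2N)^{16}$ there is a bounded even law such that $1/r_{T,N}\geq c\log T$, with $c$ absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\alpha=N^{-2}$, and let $\xi$ have density $\alpha x^{\alpha-1}$ on $[0,1]$. A bar will denote the average of $N^2$ independent copies. For $y>0$,
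\[
\big(e(1+y)\big)^{-\alpha}\leq\Ebb e^{-y\xi}\leq\min(1,y^{-\alpha}).
\]
The upper bound uses $\Gamma(1+\alpha)\leq1$. The lower bound is Jensen's inequality conditionally on $\xi\leq1/(1+y)$. Consequently,
\begin{equation}\label{eq:laplace}
\Ebb e^{-t\bar\xi}\asymp\frac1{1+t/N^2}\qquad(t\geq0).
\end{equation}

For (1), take $\delta=N^{-3}/6$ and $\zeta=-\delta\xi$. The last claim of Lemma~\ref{lem:perron} gives $-\log\rho(P)\asymp\delta\bar\xi$. So $\theta_n\asymp2^{N-N^2}/(1+n/N^5)$ by \eqref{eq:laplace}. The trace then grows at least logarithmically in $T$, while $\lmax$ stays bounded by Hilbert's inequality.

For (2), we remove the small factor $2^{N-N^2}$ by moving the Hilbert matrix to the opposite corner. Let $\xi'$ have density proportional to $e^{-2\alpha\sqrt Tx}x^{\alpha-1}$ on $[0,1]$, and take
\[
\zeta=T^{-3/4}+T^{-1/2}\xi',\qquad\delta=2T^{-1/2}\leq N^{-3}/6 .
\]
By Lemma~\ref{lem:perron}, $\log\rho(P)=\bar\zeta+O(\delta^2)=\bar\zeta+O(1/T)$, with absolute constants. Put $n_0=N^2\sqrt T$. For $0\leq n\leq2T$, \eqref{eq:laplace} gives
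\[
\theta_{2T-n}\asymp\Theta\,\frac{e^{-nT^{-3/4}}}{1+n/n_0},\qquad\text{where }\Theta=\frac{2^{N-N^2}e^{2T^{1/4}}}{\Ebb e^{-2\sqrt T\bar\xi}}\geq N^4 .
\]
Hilbert's inequality yields $\lmax\leq C\Theta n_0$. Since $T^{3/4}/n_0\geq T^{1/8}$, we also have
\[
\tr(B_{T,N})\geq c\,\Theta\sum_{0\leq i\leq T^{3/4}}\frac1{1+2i/n_0}\geq c\,\Theta n_0\log T.\qedhere
\]
\end{proof}

We can now verify \eqref{eq:sharp}. The upper bound is Theorem~\ref{thm:main}. Theorem~\ref{thm:gauss} with $T'=\min(T,\lfloor\sqrt N\rfloor)$ gives the lower bound $c\min(T,\sqrt N)$. This suffices when $T<(2N)^{16}$, since then $\log T\leq C\sqrt N$. For larger $T$, Theorem~\ref{thm:log} supplies the term $\log T$.

\section{Concluding remarks and open problems}\label{sec:open}
Among i.i.d.\ reservoirs with even weights, balanced separation can be maintained up to horizons of order $\sqrt N$ and no further. Gaussian weights already achieve this order. A substantial gain must therefore come from leaving this class, for instance through structure in the connectivity matrix.

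For a single horizon in the range $\sqrt N\ll T<(2N)^{16}$, our upper and lower bounds differ by a factor of at most $C\log T$. We do not know the exact order there, nor the best constant in front of $\sqrt N$.

Evenness enters through the positivity of the expansion \eqref{eq:expansion}, and it would be interesting to remove it. Our arguments also do not cover the common practice of dividing $W$ by its observed spectral radius, which makes the entries dependent.

Finally, the dominance ratio describes expected distances. In Theorem~\ref{thm:log}, the logarithm comes from an event of probability $2^{N-N^2}$. That example limits what can be proved about $r_{T,N}$, but it does not describe a typical realisation of the reservoir.

\end{document}
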